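# Tight query bounds for learning from the output state of quantum dimensionality reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum matrix exponential dimensionality reduction framework of Li et al. outputs a digital-encoded state of $N$ compressed samples in $m$ dimensions. This state is meant as input for tasks such as $k$-medoids clustering. We determine the cost of such tasks when the state is supplied by a black-box preparation unitary and the entries lie in a fixed finite alphabet. For fixed $m\ge2$ and $k$, a suitable alphabet, and a small constant additive error, $k$-medoids takes
$$\Theta\Big(N^{\frac34-\frac1{4(2^m-1)}}\Big)$$
queries, although $O(\sqrt N)$ queries to the entries suffice. This follows from two general theorems. For any fixed encoding of finitely many possible rows by distinct real unit vectors, they give the query complexity of detecting a given row and of averaging a given function, the latter for all small errors down to $1/N$. We also prove a bound that does not depend on the output format. With the two data matrices given as black-box block-encodings, there are well-conditioned instances of dimension $M=4N$, with sample norms $\sqrt{2N}$, on which finding a medoid of the compressed data takes $\Omega(M^{3/4})$ calls.

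## I. Introduction

Dimensionality reduction is usually a preprocessing step, so its value depends on what the next algorithm can do with its output. A classical routine returns a table that can be read freely. A quantum routine returns a state, and extracting information from that state has a cost of its own.

Li et al. [1] give a quantum framework for Matrix Exponential Dimensionality Reduction (MEDR). From block-encodings of two $M\times M$ matrices $S_1,S_2$, it projects $N$ samples onto $m$ eigenvectors of $e^{-S_2}e^{S_1}$. Its distinctive output is the digital-encoded state [3]
$$
\frac1{\sqrt{Nm}}\sum_{i=1}^N\sum_{j=1}^m|i\rangle|j\rangle|y_{ij}\rangle \tag{1}
$$
of the compressed data $Y=(y_{ij})$. The earlier algorithms compared in [1] return eigenvector states or the analog-encoded state, proportional to $\sum_{ij}y_{ij}|i\rangle|j\rangle$. Li et al. propose passing state (1) to other learning algorithms. Their example is a quantum $k$-medoids algorithm [2] whose cost per iteration grows as $\sqrt N$.

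How far can this proposal go if the compression itself is made as cheap as we like? Amplitude amplification [4] extracts a chosen row of (1) with $O(\sqrt N)$ state preparations, so a search over the rows costs about $N$. The standard search lower bound is only $\sqrt N$. Tight exponents between these values are known for finding equal symbols in a string [5,6], but they concern a different oracle and large alphabets. We show that the same exponents govern the output of dimensionality reduction. Our contributions are as follows.

(a) For rows from a fixed finite set, encoded by distinct real unit vectors, we determine up to constant factors the number of black-box state preparations needed to detect a given row (Theorem 1) and to average a given function (Theorem 2). Each exponent is determined by a polynomial degree.

(b) For state (1), with $m\ge2$, $k$ and a suitable alphabet fixed, $k$-medoids with small constant additive error has complexity $\Theta(N^{3/4-1/(4(2^m-1))})$ (Theorem 3). It is already $N^{2/3}$ in the plane. Theorem 2 also separates the two encodings: some averages of planar data cost $O(1)$ digital queries and nearly $\sqrt N$ analog queries.

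(c) We give instances on which reduction followed by clustering needs $\Omega(M^{3/4})$ calls to black-box block-encodings of $S_1,S_2$, however the two stages are connected (Theorem 4). The condition numbers and spectral gaps are constant, $M=4N$, and the samples have norm $\sqrt{2N}$.

Section II defines the model. Section III gives the general bounds, and Sec. IV applies them. Section V discusses related work and limitations, and Sec. VI concludes. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Encoded datasets

Let $\mathcal D$ be a finite set of possible rows, with $|\mathcal D|\ge2$. An *encoding* is an injective map $\phi$ from $\mathcal D$ to the unit vectors of $\mathbb R^d$. A dataset $Y=(\mathbf y_1,\dots,\mathbf y_N)\in\mathcal D^N$ has the state
$$
|\psi_Y\rangle=\frac1{\sqrt N}\sum_{i=1}^N|i\rangle|\phi(\mathbf y_i)\rangle .
$$
An algorithm is given a unitary $U$ with $U|\bot\rangle=|\psi_Y\rangle$, where $|\bot\rangle$ is a fixed basis state outside the data space. A *query* is one use of $U$ or $U^\dagger$, possibly controlled. The algorithm must succeed with probability at least $2/3$ for every $Y$ and every such $U$. Input-independent operations are free.

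**Definition 1 (degree).** The degree of $f:\mathcal D\to\mathbb R$ is the least total degree of a polynomial $P$ with $f=P\circ\phi$.

Every function has a degree because $\phi$ is injective. There are two main examples.

- The *digital encoding* (1) has $\mathcal D\subseteq\Sigma^m$ for a finite alphabet $\Sigma\subset\mathbb R$, and $|\phi(\mathbf y)\rangle=m^{-1/2}\sum_j|j\rangle|y_j\rangle$. Here $\deg f\le r$ exactly when $f$ is a sum of functions of at most $r$ coordinates each.
- The *analog encoding* of unit-norm rows has $\phi(\mathbf y)=\mathbf y$. Here the degree is the usual polynomial degree on $\mathcal D$.

Asymptotic constants may depend on $\mathcal D$, $\phi$ and the task. They never depend on $N$, and in Theorem 2 they do not depend on the error.

### B. Quantum subroutines

We use three standard facts.

1. *Exact amplitude amplification* [4]. If a marked component of a prepared state has known squared norm $q>0$, the normalized component can be prepared exactly with $O(q^{-1/2})$ uses of the preparation and its inverse.
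2. *Block-encoding arithmetic* [7]. Sums, products, adjoints and block matrices formed from a constant number of block-encodings with constant normalization have block-encodings with constant normalization and constant query overhead.
3. *Eigenvalue estimation*, by qubitization [8] and phase estimation. Let a Hermitian $H$ be block-encoded with constant normalization. Given a state $e$, with $O(1/\Delta)$ calls one can sample an eigenvalue from the spectral distribution of $e$ and estimate it within $\Delta$, with failure probability at most $0.01$.

## III. Optimal query bounds for encoded datasets

Write
$$
\gamma_s=\frac{2^{s-1}}{2^s-1}\qquad(s\ge1).
$$
These numbers decrease from $1$ towards $1/2$.

**Theorem 1 (detecting a row).** Fix an encoding and $z\in\mathcal D$, and let $s$ be the degree of the indicator function $1_z$. Deciding whether some row of $Y$ equals $z$ has query complexity
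$$
\Theta\big(N^{1-\gamma_s/2}\big)=\Theta\Big(N^{\frac34-\frac1{4(2^s-1)}}\Big).
$$

**Theorem 2 (averaging a function).** Fix an encoding and a nonconstant $f:\mathcal D\to\mathbb R$, and let $s=\lceil(\deg f)/2\rceil$. There is $\epsilon_0>0$ such that, for $1/N\le\epsilon\le\epsilon_0$, estimating $\bar f=N^{-1}\sum_if(\mathbf y_i)$ within $\epsilon$ has query complexity
$$
\Theta\big(N^{1-\gamma_s}\epsilon^{-\gamma_s}\big).
$$

We describe the algorithms in Sec. III A, count their queries in Sec. III B, and prove the lower bounds in Sec. III C. All three use a parameter $\tau\in[1/N,1]$ and the nonincreasing sequence
$$
\nu_0=1,\qquad \nu_j=\tau\sqrt{\nu_{j-1}}=\tau^{1/\gamma_j}\quad(j\ge1). \tag{2}
$$
Informally, $\tau N$ queries can collect $j$ copies of the row state for a fraction $\nu_j$ of the rows.

### A. Algorithms

Put $\chi_i=(1,\phi(\mathbf y_i))/\sqrt2\in\mathbb R^{d+1}$. One controlled query prepares $N^{-1/2}\sum_i|i\rangle|\chi_i\rangle$. A function of degree at most $r$ can be written as a homogeneous form of degree $r$ in $\chi_i$. Both tasks therefore concern the numbers
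$$
f_i=\langle\chi_i^{\otimes s}|Q|\chi_i^{\otimes s}\rangle
$$
for a known matrix $0\preceq Q\preceq I$.

For averaging, a fixed affine rescaling of $f$ gives $f_i=f(\mathbf y_i)$. For detection, $1_z(\mathbf y_i)$ is proportional to $\langle o|\chi_i^{\otimes s}\rangle$ for a unit vector $o$, and we take $Q=|o\rangle\langle o|$. Then $f_i$ is a positive constant if $\mathbf y_i=z$ and is zero otherwise.

#### 1. Prepare a reservoir of row states

Give each row a register $\mathcal F=\bigoplus_{j=0}^{s-1}(\mathbb C^{d+1})^{\otimes j}$. We call the $j$th summand *level $j$*. Define
$$
p_j=\frac{\nu_j}{\nu_0+\dots+\nu_{s-1}},\qquad
r_i=\bigoplus_{j=0}^{s-1}\sqrt{p_j}\,\chi_i^{\otimes j},\qquad
R=\bigotimes_{i=1}^N r_i .
$$
Write $p=p_{s-1}$, so that $p\ge\nu_{s-1}/s$.

**Lemma 1.** The state $R$ can be prepared within trace distance $0.01$ with $O(\tau N)$ queries.

*Proof.* See Appendix A.

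#### 2. Block-encode a constraint and an observable

For $\xi=(\xi_0,\dots,\xi_{s-1})\in\mathcal F$, set $(L_i\xi)_0=0$ and
$$
(L_i\xi)_j=\xi_j-\sqrt{p_j/p_{j-1}}\;\xi_{j-1}\otimes\chi_i\quad(1\le j<s),
\qquad
B_i\xi=Q^{1/2}(\xi_{s-1}\otimes\chi_i).
$$
Let these operators act on register $i$, and put
$$
L=\frac1{\sqrt N}\sum_i|i\rangle\otimes L_i,\qquad
B=\frac1{\sqrt N}\sum_i|i\rangle\otimes B_i .
$$
One query implements the isometry that creates a uniform pointer $i$ and appends $\chi_i$ to register $i$, which we enlarge to include level $s$. The operator $B$ and the second term of $L$ are this isometry followed by input-independent contractions. The first term of $L$ is an input-independent contraction. Hence $L$ and $B$ have block-encodings with constant normalization and $O(1)$ queries.

**Lemma 2.** With $\bar f=N^{-1}\sum_i f_i$, the following hold.

1. $LR=0$ and $L^\dagger L\succeq(s^2N)^{-1}(I-|R\rangle\langle R|)$.
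2. $\|BR\|^2=p\bar f$ and $\|(B^\dagger B-p\bar f)R\|^2\le p/N$.
3. $L^\dagger L+B^\dagger B\succeq\dfrac{p\max_if_i}{9s^2N}\,I$.

*Proof.* See Appendix A.

#### 3. Estimate an eigenvalue

Both algorithms apply eigenvalue estimation to the state $e=(R,0,0)$ and a matrix
$$
H=\begin{pmatrix}a\theta I&B^\dagger&L^\dagger\\ B&bI&0\\ L&0&0\end{pmatrix}.
$$

*Detection.* Take $a=b=0$. If no row equals $z$, then $He=0$. Otherwise, note that $H^2$ preserves the first block and acts there as $L^\dagger L+B^\dagger B$. By Lemma 2(3), every eigenvalue in the spectral distribution of $e$ has magnitude $\Omega(\sqrt{p/N})$. Thus $O(\sqrt{N/p})$ queries distinguish the two cases.

*Averaging.* Suppose we know $\theta\in[0,1]$ with $|\theta-\bar f|\le\sigma$. We show how to halve this error. Take $b=200s\sqrt p$ and $a=p/b$.

The vector $(B^\dagger B-p\bar f)R$ is orthogonal to $R$. By Lemma 2(1,2), there is a vector $u$ with
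$$
L^\dagger u=\frac{(B^\dagger B-p\bar f)R}{b},\qquad \|u\|\le\frac{s\sqrt p}{b}.
$$
For $e'=(R,-BR/b,u)$, direct multiplication gives
$$
He'=\lambda_*e,\qquad \lambda_*=a(\theta-\bar f),\qquad \|e'-e\|\le0.01 .
$$
If $E_\lambda$ is a spectral projector of $H$, it follows that
$$(\lambda_*-\lambda)E_\lambda e=\lambda E_\lambda(e'-e).$$
The eigenvalues with $|\lambda_*-\lambda|>|\lambda|/10$ therefore have total weight at most $100\|e'-e\|^2\le0.01$ in $e$. All the others satisfy $|\lambda-\lambda_*|\le a\sigma/9$.

Obtain an estimate $\tilde\lambda$ with accuracy $a\sigma/4$. Replace $\theta$ by $\theta-\tilde\lambda/a$, clipped to $[0,1]$. With probability at least $0.97$, the new error is at most $\sigma/2$.

### B. Complexity analysis

For detection, choose $\tau$ so that $\nu_s=N^{-1/2}$. By (2), $\sqrt{N/\nu_{s-1}}=\tau N$. Preparation and estimation then both cost $O(\tau N)=O(N^{1-\gamma_s/2})$.

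For one round of averaging, choose $\nu_s=1/(\sigma N)$. Estimation costs $O(1/(\sigma\sqrt{\nu_{s-1}}))=O(\tau N)$, so the round costs $O(N^{1-\gamma_s}\sigma^{-\gamma_s})$.

Run rounds with $\sigma=1,1/2,\dots$ until the error is at most $\epsilon$. Repeat the $t$th round from the end $O(t)$ times and take the median, so that it fails with probability at most $2^{-t}/3$. Since $\sum_tt\,2^{-t\gamma_s}$ converges, the total cost is $O(N^{1-\gamma_s}\epsilon^{-\gamma_s})$. This proves both upper bounds.

### C. Lower bounds

We defer measurements and hold the input in a register $\mathcal K^{\otimes N}$, where $\mathcal K=\mathbb C^{\mathcal D}$. Functions on $\mathcal D$ act on $\mathcal K$ as diagonal matrices. A superscript $(i)$ denotes action on row $i$. For $A:\mathcal K\to\mathbb C^d\otimes\mathcal K$, write
$$
\widehat A=N^{-1/2}\sum_i|i\rangle\otimes A^{(i)} .
$$

Let $\phi'$ map $\mathcal D$ to unit vectors and have coordinates of degree at most one. Put $\varphi|y\rangle=|\phi'(y)\rangle|y\rangle$. We consider queries of the form
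$$
U=I-GG^\dagger,\qquad G=|\bot\rangle\otimes I-\widehat\varphi\quad\text{or}\quad G=\sqrt2\,\widehat\varphi. \tag{3}
$$
Both are Hermitian unitaries. The first, with $\phi'=\phi$, swaps $|\bot\rangle$ and $|\psi_Y\rangle$, so it is a valid preparation unitary. The second is a *reflection query*, which is needed only for Theorem 4. To control a query, tensor $G$ with a projector on the control qubit. This changes none of the estimates below.

For a distribution $\mu$ on $\mathcal D$, define
$$
|\mu\rangle=\sum_y\sqrt{\mu(y)}\,|y\rangle,\qquad
\mathcal K_j=\operatorname{span}\{g|\mu\rangle:\deg g\le j\},\qquad \mathcal K_{-1}=\{0\}.
$$
Let $P_j$ project onto $\mathcal K_{j-1}^\perp$. The operator $\mathcal N_j=\sum_iP_j^{(i)}$ counts the rows that have reached degree $j$. Run an algorithm with its input register initially in $|\mu\rangle^{\otimes N}$, and let $n_j$ be the largest expectation of $\mathcal N_j$ during the run.

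**Lemma 3.** Suppose an algorithm makes at most $T=\tau N$ queries of the form (3).

1. If $N\nu_j\ge1$, then $n_j+1\le625N\nu_j$.
2. If every query is a reflection query with $\mathbb E_\mu\phi'=0$, then $\sqrt{n_1+1}=O(1+T/\sqrt N)$.

*Proof.* See Appendix B.

**Lemma 4.** Let $\deg1_z>j\ge0$, and fix $\mu$ with support $\mathcal D\setminus\{z\}$. Consider two input distributions: independent rows drawn from $\mu$, and the same with one uniformly chosen row replaced by $z$. There is a constant $\delta>0$ such that any algorithm distinguishing them with $T$ queries (3), and with error at most $\delta$ on each, satisfies
$$T\sqrt{n_j+1}=\Omega(N).$$

*Proof.* See Appendix C.

**Lemma 5.** Let $s\ge1$ and $\deg f>2s-2$. There are constants $\delta,c_0>0$ with the following property. If $1/N\le\epsilon\le c_0$ and $\nu_s=c_0/(\epsilon N)$, then no algorithm with at most $\tau N$ queries (3) estimates $\bar f$ within $\epsilon$ with failure probability at most $\delta$ on every input.

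*Proof.* See Appendix D.

A constant number of repetitions reduces the error from $1/3$ to $\delta$. Lemma 5 and (2) then give the lower bound of Theorem 2.

For Theorem 1, suppose that $T=cN^{1-\gamma_s/2}$ queries achieve error $\delta$, where $c\le1$ is a positive constant. Then $N\nu_s=c^{1/\gamma_s}\sqrt N\ge1$ for large $N$. Lemma 3 gives
$$
T\sqrt{n_{s-1}+1}\le25N^{3/2}\nu_s=25c^{1/\gamma_s}N.
$$
For small $c$, this contradicts Lemma 4. ∎

## IV. Applications

### (1) Clustering from the digital-encoded state

For a nonempty set $C$ of centers, let
$$\operatorname{cost}(C)=\frac1N\sum_i\min_{\mathbf c\in C}\|\mathbf y_i-\mathbf c\|_1.$$
The *$(\rho,\epsilon)$-approximate $k$-medoids problem* asks for at most $k$ points, each occurring as a row of $Y$, with cost at most $\rho\,\mathrm{OPT}+\epsilon$. Here OPT is the least cost of such a set. Given an oracle for the entries $y_{ij}$, and with all parameters but $N$ fixed, Grover search and sampling solve it with $O(\sqrt N)$ queries.

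**Theorem 3.** Fix $m\ge2$, $k\ge1$, $\rho\ge1$ and $\epsilon>0$. For every fixed finite alphabet, the problem can be solved with
$$O\Big(N^{\frac34-\frac1{4(2^m-1)}}\Big)$$
queries to a preparation unitary for (1). If $\rho+k\epsilon<2-1/m$, this is optimal for an alphabet of size $k+2$.

*Proof.* Every indicator has degree at most $m$. Use Theorem 1 to find which points of $\Sigma^m$ occur. Use Theorem 2 to estimate the cost of every candidate set within $\epsilon/2$, which takes $O(\sqrt N)$ queries. There are only constantly many tests, so constant repetition makes them all correct with probability $2/3$. Return the best candidate.

For the lower bound, take $\Sigma=\{-1,0,1\}\cup\{10\ell:1\le\ell<k\}$, $\mathcal D=\Sigma^m$ and $z=\mathbf0$. On $\{0,1\}^m$, the indicator of $z$ is $\prod_j(1-y_j)$. Hence $\deg1_z=m$.

Let $\mu_*$ give weight $1/k$ to each of $k$ groups. The first group is $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$, weighted uniformly. The others are the single points $10\ell\,\mathbf e_1$. The origin together with these $k-1$ points has cost $1/k$ under $\mu_*$.

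Now take at most $k$ centers in $\mathcal D\setminus\{\mathbf0\}$. If some group is at distance at least $2$ from all of them, the cost is at least $2/k$. Otherwise each group has exactly one nearby center, which serves that whole group. The center of the first group is in $\{-1,0,1\}^m$ and has $w\ge1$ nonzero entries. Its mean distance to the group is
$$w+1-w/m\ge2-1/m.$$
In either case, the cost is at least $(2-1/m)/k$.

Mix a small amount of the uniform distribution on $\mathcal D\setminus\{\mathbf0\}$ into $\mu_*$ to obtain $\mu$. Under both distributions of Lemma 4, the empirical distribution converges in probability to $\mu$. Costs depend continuously on that distribution, and $\rho+k\epsilon<2-1/m$. So, with probability $1-o(1)$, a valid answer contains the origin exactly when the origin is a row. After constant repetition, Lemmas 3 and 4 apply as in the proof of Theorem 1. ∎

The lower bound also holds if the algorithm returns row indices, because the indexed rows can be read with $O(\sqrt N)$ further queries.

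**TABLE I.** Query complexities for the digital-encoded state. The first row is under the conditions of Theorem 3. The second is for a function of degree $m$, under those of Theorem 2.

| Task | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $k$-medoids | $N^{2/3}$ | $N^{5/7}$ | $N^{11/15}$ | $N^{23/31}$ |
| Average | $\epsilon^{-1}$ | $N^{1/3}\epsilon^{-2/3}$ | $N^{1/3}\epsilon^{-2/3}$ | $N^{3/7}\epsilon^{-4/7}$ |

### (2) Digital versus analog encoding

A monomial of degree $r$ involves at most $r$ coordinates. On a fixed finite set of unit-norm rows, the digital degree of a function is therefore at most its analog degree. For detection and averaging, the digital encoding is thus never worse by more than a constant factor.

It can be much better. Let $\mathcal D$ be the regular $4s$-gon on the unit circle, and let $f$ alternate between $1$ and $-1$ on its vertices. Polynomials of degree at most $r$ restrict to Fourier modes of frequency at most $r$ in absolute value. Hence $f$ has analog degree $2s$, while its digital degree is at most $2$.

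At small constant error, averaging $f$ takes $O(1)$ digital queries and
$$
\Theta\Big(N^{\frac12-\frac1{2(2^s-1)}}\Big)
$$
analog queries. This gives a quantitative reason to prefer the output format of [1].

### (3) Reduction followed by clustering

An algorithm with access to $S_1$ and $S_2$ need not pass through state (1). The next result covers every such algorithm.

**Theorem 4.** For each $N$ there is a family of MEDR instances with $M=4N$ and $m=2$ such that:

- the samples $\mathbf x_i$ are fixed and known, and have norm $\sqrt{2N}$;
- $S_2=I$ and $I/2\preceq S_1\preceq I$, and $S_1$ is given by an exact black-box block-encoding with normalization $1$;
- $e^{-S_2}e^{S_1}$ has simple eigenvalues $e^{-1/2}$ and $e^{-1/4}$, with real unit eigenvectors $\mathbf v_1,\mathbf v_2$, and all its other eigenvalues equal $1$;
- the compressed entries $y_{ij}=\mathbf x_i^T\mathbf v_j$ lie in $\{-1,0,1\}$.

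For fixed $\rho\ge1$ and $\epsilon\ge0$ with $\rho+\epsilon<3/2$, solving $(\rho,\epsilon)$-approximate $1$-medoids on $Y$ requires $\Omega(M^{3/4})$ block-encoding calls. The algorithm may choose the signs of the eigenvectors.

*Proof.* Let $\mathcal D_0$ consist of the pairs $\omega=(\omega_1,\omega_2)\in\{\pm\mathbf e_1,\pm\mathbf e_2\}^2\subset\mathbb R^4$ in which at least one component is $\pm\mathbf e_1$. Put $z=(\mathbf e_2,\mathbf e_2)$, $\mathcal D=\mathcal D_0\cup\{z\}$ and $\phi(\omega)=\omega/\sqrt2$. Since
$$z=(\mathbf e_2,\mathbf e_1)+(\mathbf e_1,\mathbf e_2)-(\mathbf e_1,\mathbf e_1),$$
every affine function vanishing on $\mathcal D_0$ vanishes at $z$. Thus $\deg1_z>1$.

For hidden rows $\omega^1,\dots,\omega^N\in\mathcal D$, define vectors in $\mathbb R^N\otimes\mathbb R^4$ by
$$
\mathbf v_1=\frac1{\sqrt N}\sum_i|i\rangle\otimes(\omega^i_1,0),\qquad
\mathbf v_2=\frac1{\sqrt N}\sum_i|i\rangle\otimes(0,\omega^i_2),\qquad
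\mathbf x_i=\sqrt N\,|i\rangle\otimes(\mathbf e_1,\mathbf e_1).
$$
The vectors $\mathbf v_1,\mathbf v_2$ are orthonormal. Set
$$
S_1=\tfrac58I+\tfrac14(I-2\mathbf v_1\mathbf v_1^T)+\tfrac18(I-2\mathbf v_2\mathbf v_2^T).
$$
This convex combination of unitaries has an exact block-encoding that uses two controlled reflection queries. The listed properties follow. Moreover, $\mathbf y_i=\mathbf0$ exactly when $\omega^i=z$.

Choose $\mu$ with support $\mathcal D_0$, invariant under $\omega\mapsto-\omega$, and close to uniform on the eight pairs with exactly one component $\pm\mathbf e_1$. The compressed rows are then nearly uniform on $\{\pm\mathbf e_1,\pm\mathbf e_2\}$.

As in Theorem 3, a valid medoid reveals whether $z$ occurs, for any choice of eigenvector signs. Lemma 4 with $j=1$ and Lemma 3(2) give
$$
T\big(1+T/\sqrt N\big)=\Omega(N).
$$
Hence $T=\Omega(N^{3/4})$. ∎

## V. Discussion

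The algorithms use each row state several times without having to select that row in advance. The reservoir supplies $s-1$ copies, and a fresh query supplies the last. The sequence (2) is due to earlier work on equal symbols in strings: Belovs's $k$-distinctness algorithm [5], its quantum walk version by Jeffery and Zur [9], and the multicollision bounds of Liu and Zhandry [10]. Separating the cost of preparing a state from the cost of reusing it is standard in quantum walks [11], and Xiong applies it to batches of samples in entropy estimation [12]. Here the constraint $LR=0$ lets one reservoir serve for a whole round, without logarithmic losses, down to error $1/N$.

The lower bounds are adversary arguments [13], with row counters in the spirit of Zhandry's compressed oracle [14]. The closest work is Belovs's tight lower bound for $k$-distinctness [6]. It has the exponents of Theorem 1 and a similar recursion for the number of known tuples. It concerns string queries over a large alphabet, and we know of no reduction from it to our setting, where each row is a vector of constant dimension from a fixed finite set. Adversary bounds for state-generating oracles appear in [15], and decompositions by orthogonal polynomials for such oracles appear in [16]. Our additional ingredients are the degree filtration of a single row and the adversary operators of Appendices C and D, which handle every encoding and every function.

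Several earlier results are related to Theorem 2. Kayal et al. derive quantum query lower bounds from moment matching [17], and bounds for frequency moments at constant error are reported in [18]. Canonne, Kothari and O'Donnell obtain the $s=2$ scaling as an upper bound for uniformity testing [19]. A similar halving of the moment order occurs in Tsang's bounds for optical imaging [20]. For $s=1$, our theorems give the familiar costs of search and counting.

Our results have the following limits. They count queries to exact oracles, with the set of possible rows fixed. We do not bound gate complexity or the dependence on a growing alphabet. Theorems 1–3 treat state preparation as a black box. The circuit in [1] builds its state from an entrywise computation, and these theorems do not restrict an algorithm that calls that computation directly. They show that such access should be part of the framework's stated output.

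Theorem 4 does allow that access. It treats $S_1$ as a black box independent of the samples, and it uses large sample norms, so it does not contradict the norm-dependent running time in [1]. We do not prove a matching upper bound for it.

## VI. Conclusion

For a fixed finite encoding, polynomial degree determines the cost of detection and averaging from a black-box state preparation. For the digital-encoded output of MEDR in fixed dimension $m\ge2$, the worst-case exponent for accurate $k$-medoids clustering rises from $2/3$ towards $3/4$ as $m$ grows. Faster preparation of that state cannot bring the number of preparations down to $\sqrt N$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For counts $N=a_0\ge a_1\ge\dots\ge a_{s-1}$, let $|\mathbf a\rangle$ be the uniform superposition of all states $\bigotimes_i\chi_i^{\otimes\ell_i}$ in which exactly $a_j$ rows have level $\ell_i\ge j$. Then
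$$R=\sum_{\mathbf a}\sqrt{\Pr(\mathbf a)}\,|\mathbf a\rangle,$$
where the probability is for independent levels with law $(p_j)$.

Suppose that $n\ge1$ rows of such a state are at level $j$. We promote one of them as follows. Prepare $N^{-1/2}\sum_i|i\rangle|\chi_i\rangle$, and amplify the event that row $i$ is at level $j$. This event has probability exactly $n/N$ in every branch, so exact amplification costs $O(\sqrt{N/n})$. Append the new copy to row $i$.

For each resulting assignment of levels, the pointer is in the uniform superposition of the rows at level $j+1$. A unitary controlled by the levels resets it without queries. We obtain the uniform state with the updated counts.

Starting with all rows at level zero, promote $a_{j+1}$ rows from level $j$, for $j=0,\dots,s-2$. Stage $j$ is empty if $a_j=0$, and otherwise costs
$$
O\Big(\sum_{t=0}^{a_{j+1}-1}\sqrt{N/(a_j-t)}\Big)=O\big(a_{j+1}\sqrt{N/a_j}\big).
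$$
Let $q_j=\sum_{\ell\ge j}p_\ell$, so that $\nu_j/s\le q_j\le s\nu_j$. We have $\mathbb E[a_{j+1}\mid a_j]=a_jq_{j+1}/q_j$ and $\mathbb E\sqrt{a_j}\le\sqrt{Nq_j}$. The expected cost of the stage is therefore $O(Nq_{j+1}/\sqrt{q_j})=O(\tau N)$.

By Markov's inequality, all count vectors outside a set of probability $10^{-4}$ have total cost $O(\tau N)$. Prepare the renormalized superposition of these vectors, run the promotions controlled on it, and erase the counts using the levels. The result is within trace distance $0.01$ of $R$. ∎

*Proof of Lemma 2.* (1) By definition, $L_ir_i=0$. On the codimension-one subspace $\xi_0=0$, the map $L_i$ is the identity minus a contraction whose $s$th power is zero. Its inverse there has norm at most $s$. The min-max principle gives
$$L_i^\dagger L_i\succeq s^{-2}(I-|r_i\rangle\langle r_i|).$$
Now use $L^\dagger L=N^{-1}\sum_iL_i^\dagger L_i$ and $\sum_i(I-|r_i\rangle\langle r_i|)^{(i)}\succeq I-|R\rangle\langle R|$.

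(2) The observables $B_i^\dagger B_i$ lie between $0$ and $I$ and act on different factors of $R$. Each has mean $pf_i$ and variance at most $p$. Their average is $B^\dagger B$.

(3) Write a unit vector of $\mathcal F$ as $\xi=\alpha r_i+\xi_\perp$ with $\xi_\perp\perp r_i$. If $\|\xi_\perp\|\ge\sqrt{pf_i}/3$, then $\|L_i\xi\|\ge\sqrt{pf_i}/(3s)$. Otherwise $|\alpha|\ge2/3$, and
$$\|B_i\xi\|\ge|\alpha|\sqrt{pf_i}-\|\xi_\perp\|\ge\sqrt{pf_i}/3.$$
So $L_i^\dagger L_i+B_i^\dagger B_i\succeq pf_iI/(9s^2)$. Averaging over $i$ proves the claim. ∎

## Appendix B: Proof of Lemma 3

We first establish two estimates that are also used in Appendices C and D. For any operator $\Gamma$ on the input register,
$$
[\Gamma,GG^\dagger]=[\Gamma,G]G^\dagger-G[\Gamma^\dagger,G]^\dagger. \tag{4}
$$
Consider two runs of an algorithm, with states $\Phi_0,\Phi_1$, and put $W=\langle\Phi_1|\Gamma|\Phi_0\rangle$. Input-independent gates preserve $W$. A query changes it by $\langle U\Phi_1|[\Gamma,U]|\Phi_0\rangle$. By (4), the change has magnitude at most
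$$
\|[\Gamma,G]G^\dagger\Phi_0\|+\|[\Gamma^\dagger,G]G^\dagger U\Phi_1\|. \tag{5}
$$

Next, if $A$ vanishes on $\mathcal K_{j-1}$, then every unit vector $\Phi$ satisfies
$$
\|\widehat AG^\dagger\Phi\|\le3\sqrt2\,\|A\|\sqrt{\frac{\langle\Phi|\mathcal N_j|\Phi\rangle+1}{N}}. \tag{6}
$$
To see this, note that
$$\widehat A^\dagger\widehat A=N^{-1}\sum_i(A^\dagger A)^{(i)}\preceq\|A\|^2\mathcal N_j/N.$$
Each term of $G$ acts on at most one row, so $G=G_{-1}+G_0+G_1$, where $G_b$ changes $\mathcal N_j$ by $b$. These parts are Fourier coefficients of $e^{it\mathcal N_j}Ge^{-it\mathcal N_j}$, so they have norm at most $\sqrt2$. Thus
$$\|\mathcal N_j^{1/2}G_b^\dagger\Phi\|\le\sqrt2\,\|(\mathcal N_j+1)^{1/2}\Phi\|,$$
and summing over $b$ gives (6).

(1) Multiplication by a coordinate of $\phi'$ raises the degree by at most one. Hence, for $j\ge1$, the commutator $[P_j,\varphi]$ vanishes on $\mathcal K_{j-2}$. Its norm is at most $2$, and $[\mathcal N_j,G]$ equals $\widehat{[P_j,\varphi]}$ times $-1$ or $\sqrt2$.

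The initial expectation of $\mathcal N_j$ is zero. Applying (5) and (6) with $\Gamma=\mathcal N_j$ and two identical runs gives
$$
n_j\le24T\sqrt{(n_{j-1}+1)/N}.
$$
Start from $n_0=N$. If $n_{j-1}+1\le625N\nu_{j-1}$, then $n_j+1\le600N\nu_j+1$. This is at most $625N\nu_j$ when $N\nu_j\ge1$.

(2) Put $A=[P_1,\varphi]-\varphi$. Then $\|A\|\le3$ and
$$A|\mu\rangle=-(\mathbb E_\mu\phi')\otimes|\mu\rangle=0.$$
For a reflection query, $[\mathcal N_1,G]=G+\sqrt2\,\widehat A$. The terms $GG^\dagger$ cancel in (4), leaving
$$
[\mathcal N_1,GG^\dagger]=\sqrt2\,(\widehat AG^\dagger-G\widehat A^\dagger).
$$
By (6), $n_1\le36T\sqrt{(n_1+1)/N}$. Therefore $\sqrt{n_1+1}\le1+36T/\sqrt N$. ∎

## Appendix C: Proof of Lemma 4

Since $\deg1_z>j$, a function of degree at most $j$ that vanishes on the support of $\mu$ also vanishes at $z$. Evaluation at $z$ is therefore a well-defined linear functional on $\mathcal K_j$. Choose $|z^*\rangle\in\mathcal K_j$ with
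$$
\langle z^*|g|\mu\rangle=g(z)\qquad\text{whenever }\deg g\le j. \tag{7}
$$
Put $J=|z\rangle\langle z^*|$ and $\Gamma=N^{-1/2}\sum_iJ^{(i)}$.

Start the two runs with input states $|\mu\rangle^{\otimes N}$ and $\Gamma|\mu\rangle^{\otimes N}$. Because $\langle z^*|\mu\rangle=1$, these are unit vectors representing the two input distributions. Initially $W=1$.

On inputs containing no $z$, the terms of $\Gamma$ have orthogonal ranges, so $\Gamma$ has norm at most $\|z^*\|$ there. Also, $\Gamma$ commutes with the measurement of the answer. Splitting according to that answer gives $|W|\le2\sqrt\delta\,\|z^*\|$ at the end. Choose $\delta$ so that this is at most $1/2$.

It remains to bound (5). We have
$$[\Gamma,\widehat\varphi]=N^{-1/2}\widehat{[J,\varphi]}.$$
If $\deg g\le j-1$, then (7) shows that $J\varphi$ and $\varphi J$ both map $g|\mu\rangle$ to $g(z)|\phi'(z)\rangle|z\rangle$. Thus $[J,\varphi]$ vanishes on $\mathcal K_{j-1}$. By (6), the first term of (5) is $O(\sqrt{n_j+1}/N)$.

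The commutator $[J^\dagger,\varphi]$ vanishes on every $|y\rangle$ with $y\ne z$. The second run contains exactly one row equal to $z$, and $G^\dagger$ preserves this property. On that subspace, $\widehat{[J^\dagger,\varphi]}$ has norm $O(N^{-1/2})$. So the second term of (5) is $O(1/N)$.

The total change of $W$ is at least $1/2$, and hence $T\sqrt{n_j+1}=\Omega(N)$. ∎

## Appendix D: Proof of Lemma 5

For $\epsilon\ll N^{-1/2}$, the two input distributions used below are statistically close, so the proof cannot rest on telling them apart. We instead show that an accurate estimate destroys the overlap $W$.

*Construction.* Rescale so that $\|f\|_\infty\le1$, and let $\mu_0$ be uniform on $\mathcal D$. Let $h$ be the component of $f$ orthogonal in $L^2(\mu_0)$ to all functions of degree at most $2s-2$, scaled so that $\|h\|_\infty=1$. Then $c=\mathbb E_{\mu_0}[hf]>0$. Set
$$
\eta=16\epsilon/c,\qquad \mu_1=(1+\eta h)\mu_0 .
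$$
Take $c_0$ small enough that $\eta<1/3$. The distributions $\mu_0,\mu_1$ give equal expectations to functions of degree at most $2s-2$, and their means of $f$ differ by $c\eta$.

It follows that the map $w_0:g|\mu_0\rangle\mapsto g|\mu_1\rangle$, for $\deg g\le s-1$, is an isometry. It acts as multiplication by $\sqrt{1+\eta h}$, so it is within $\eta$ of the inclusion map.

We extend $w_0$ to a unitary. Let $P,P'$ project onto its domain and range. Then $\|P-P'\|\le2\eta$, and
$$K=w_0P+(I-P')(I-P)$$
satisfies $\|K-I\|\le3\eta$ and $K^\dagger KP=P$. Its polar factor $w=K(K^\dagger K)^{-1/2}$ therefore extends $w_0$, and $\|w-I\|\le6\eta$.

Let $\Gamma=w^{\otimes N}$, and start the two runs from $|\mu_0\rangle^{\otimes N}$ and $|\mu_1\rangle^{\otimes N}$. Initially $W=1$. Note that $N\nu_s=c_0/\epsilon\ge1$, so Lemma 3(1) applies to both runs for every $j\le s$.

*Few queries leave $W$ close to one.* The operator $A=w^\dagger\varphi w-\varphi$ has norm at most $12\eta$. It vanishes on the space $\mathcal K_{s-2}$ defined by $\mu_0$, and $[\Gamma,\widehat\varphi]=-\Gamma\widehat A$. The same statements hold for $\Gamma^\dagger$, with $w^\dagger$ and $\mu_1$ in place of $w$ and $\mu_0$. By (5), (6) and Lemma 3, the final overlap satisfies
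$$
|W-1|=O\big(\tau N\eta\sqrt{\nu_{s-1}}\big)=O(\eta N\nu_s)=O(c_0). \tag{8}
$$

*An accurate estimate makes $W$ small.* Let $\Phi_0,\Phi_1$ now be the final states. Put $F=\sum_if^{(i)}$, and let $Z$ be the observable giving $N$ times the algorithm's answer. Then
$$
[F-Z,\Gamma]=\Gamma D,\qquad D=\sum_i(w^\dagger fw-f)^{(i)},\qquad \|D\|\le12\eta N .
$$
Let $\Pi$ project onto $|F-Z|\le\epsilon N$. Correctness gives $\|(I-\Pi)\Phi_b\|\le\sqrt\delta$ for $b=0,1$. Since $\|\Pi[F-Z,\Gamma]\Pi\|\le2\epsilon N$, we obtain
$$
|\langle\Phi_1|\Gamma D|\Phi_0\rangle|\le2\epsilon N+24\sqrt\delta\,\eta N. \tag{9}
$$

We next show that $D$ acts on $\Phi_0$ almost as the scalar $c\eta N$. Put $E=w^\dagger fw-f-c\eta I$, so that $\|E\|\le24\eta$ and $\langle\mu_0|E|\mu_0\rangle=0$. With $P_1=I-|\mu_0\rangle\langle\mu_0|$, this gives
$$E=EP_1+E_-^\dagger,\qquad E_-=(I-P_1)EP_1.$$
By the triangle and Cauchy–Schwarz inequalities, both $\sum_i(EP_1)^{(i)}$ and $\Lambda=\sum_iE_-^{(i)}$ map $\Phi_0$ to vectors of norm at most $\|E\|\sqrt{Nn_1}$. Operators on different rows commute, so $\|[\Lambda,\Lambda^\dagger]\|\le N\|E\|^2$. Hence
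$$\|\Lambda^\dagger\Phi_0\|^2\le N(n_1+1)\|E\|^2.$$
Combining these bounds with Lemma 3 gives
$$
\|(D-c\eta N)\Phi_0\|\le2\|E\|\sqrt{N(n_1+1)}=O(\eta N\sqrt\tau). \tag{10}
$$

Equations (9) and (10) imply
$$
|W|\le\frac18+\frac{24\sqrt\delta}{c}+O(\sqrt\tau).
$$
Since $\epsilon\ge1/N$, we have $\tau=\nu_s^{\gamma_s}\le\sqrt{c_0}$. For sufficiently small $\delta$ and $c_0$, it follows that $|W|\le1/2$, which contradicts (8). ∎
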